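# THE PRICE OF A SHARED GATE: FEATURE THRESHOLDS FOR OPTIMALITY-AWARE PROJECTION IN LINEAR PROBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimality-aware (OA) projection mixes orthogonal projection with a radial correction, weighted by one KKT residual for the whole batch. Its KKT guarantee for linear probing needs only $m\ge N-1$ generic features for $N$ samples, but it assumes that training converges. We determine how many features it takes to drop that assumption, for Gaussian features, the feasible set $[-1,1]$, costs $\pm y$, and smooth radial profiles with regular tails. The answer is superlinear.

Start from the zero head with small steps, and let $m$ lie between a large multiple of $N$ and $(1-\varepsilon)N^2/(2\pi)$. Then some choice of signs leaves a sample at its worst decision forever, whatever rule sets the shared weight. Just above $N^2/(2\pi)$, full-batch orthogonal projection already succeeds without correction. For full batches and suitable linear costs, a quadratic lower bound holds on every polytope.

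For convergence from every initial head on the interval, we prove sharp thresholds of $2N\ln N/c^2$ for random signs and $2N^2/(\pi c^2)$ for worst-case signs. The constant $c\in[1,2]$ depends only on the tail of the profile. Gating each sample by its own residual lowers these thresholds to the optimal values $N/2$ and $N-1$.

## 1 INTRODUCTION

Orthogonal projection (OP) makes a learned decision feasible, but it discards the part of the gradient normal to the active constraints. OA projection (Anonymous, 2027) restores this part by mixing in the soft-radial (SR) map of Schneider & Kuhn (2026). The mixing weight is *gated* by the KKT residual of the previous mini-batch.

The strongest guarantee in that work for a trained model is its Theorem 7. It concerns an affine head on frozen features whose augmented Gram matrix is positive definite. If the parameters converge, and the limit meets two geometric conditions, then every training decision is a KKT point. The theorem leaves open whether the rank condition is enough for training to reach such a limit.

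We show that it is far from enough, even for linear programs over an interval. The cause is the sharing of the gate. One wrong sample keeps the correction active for all the correct samples as well. Their raw outputs keep moving outward, and together they can drag the wrong sample away faster than its own gradient brings it back.

Our contributions, all for Gaussian features, are the following.

- **A quadratic lower bound from the zero head.** On the interval, with small steps and worst-case signs, no shared mixing rule improves on the threshold $N^2/(2\pi)$ attained by full-batch OP (Theorem 2). With full batches, order $N^2$ features are necessary on every polytope (Corollary 3).
- **Sharp thresholds for convergence from every head.** On the interval, we find the leading constants for random and worst-case signs, for profiles with a tail index and all admissible schedules and batch sizes (Theorem 4).
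- **An optimal repair.** On the interval, a per-sample gate finds a KKT head whenever one exists (Theorem 5).

Table 1: Features needed on $[-1,1]$ to converge to KKT decisions from every initial head.

| Method | Random signs | Worst-case signs |
|---|---|---|
| OA, exponential or tanh profile | $2N\ln N$ | $\frac{2}{\pi}N^2$ |
| OA, rational profile | $\frac{3\sqrt3}{8}N\ln N$ | $\frac{3\sqrt3}{8\pi}N^2$ |
| OA, best tail index | $\frac12N\ln N$ | $\frac1{2\pi}N^2$ |
| Per-sample gate (optimal) | $N/2$ | $N-1$ |

## 2 RELATED WORK

**Training through feasibility layers.** The closest work is Anonymous (2027), whose layer and algorithm we analyze. Schneider & Kuhn (2026) show that SR gradients can be arbitrarily small far from optimality. Yang et al. (2026) study convergence of training through polyhedral projections. These works do not quantify the interference between samples that share a head.

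**Nonconvex losses.** A single saturating neuron can have exponentially many local minima (Auer et al., 1995). Xu et al. (2018) give a small example in which gradient descent on a ReLU model tends to a direction that misclassifies a sample. Our examples have linearly independent random features, and we locate the dimension at which they disappear.

**High-dimensional classification.** For convex losses, the limiting direction of gradient descent depends on the tail of the loss (Soudry et al., 2018; Ji et al., 2020). Chatterji & Long (2021) show that sample weights stay comparable when the dimension is of order $N^2\log N$. Lai & Muthukumar (2023) show that the limiting dual weights are nearly uniform in high dimension. Our synchronization estimates follow the same idea.

**Support vector proliferation.** Hsu et al. (2021) give a leave-one-out criterion for every sample to be a support vector. Ardeshir et al. (2021) locate the Gaussian transition at $2N\ln N$. We adapt this leave-one-out statistic and their sample-splitting argument. Our random-sign threshold for exponential tails coincides with their transition. The link to global convergence through a nonconvex layer, the tail-dependent constants, and the zero-head bound are, to our knowledge, new.

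## 3 LINEAR PROBING THROUGH A SHARED GATE

### 3.1 Problem Statement: sample-wise optimality on an interval

Place the anchor at the origin, in the interior of the feasible set $\mathcal C$. Let $q_{\rm R}(u)$ be the last feasible point on the segment from $0$ to $u$. The OA layer with weight $\alpha\in[0,1]$ and profile $\rho$ is
$$p_\alpha(u)=(1-\alpha)\Pi_{\mathcal C}(u)+\alpha\rho(\|u\|^2)\,q_{\rm R}(u).$$

Except in Corollary 3, we take $\mathcal C=[-1,1]$. Sample $i$ has features $\tilde h_i=(h_i,1)\in\mathbb R^{m+1}$, raw output $\langle\theta,\tilde h_i\rangle$, and cost $-s_iy$ with $s_i\in\{\pm1\}$.

The *margin* of sample $i$ is $v_i=s_i\langle\theta,\tilde h_i\rangle$. Its projected decision has KKT residual $r_i=\mathbf 1\{v_i<1\}$, and is the worst feasible decision when $v_i\le-1$. We call $\theta$ a *KKT head* if every margin is at least $1$.

### 3.2 End-to-End Training

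Put $w(t)=2t\rho'(t^2)$. Taking the outer branch at $\pm1$, the derivative of the layer is the even function
$$J_\alpha(v)=\begin{cases}1-\alpha+\alpha\big(\rho(v^2)+2v^2\rho'(v^2)\big),&|v|<1,\\ \alpha\,w(|v|),&|v|\ge1.\end{cases}$$
The batches $\mathcal B_k$ are independent uniform subsets of size $b$. Stochastic gradient descent is
$$\theta_{k+1}=\theta_k+\frac{\gamma_k}{b}\sum_{i\in\mathcal B_k}J_{\alpha_k}(v_{k,i})\,s_i\tilde h_i. \tag{1}$$

**Definition 1 (Gates).** A *shared rule* chooses one $\alpha_k\in[0,1]$ as any function of the data and of the history before $\mathcal B_k$ is drawn.

*OA training* is the shared rule $\alpha_0=1$, $\alpha_k=\eta_k\psi(\mathcal R_{k-1})$, where $\mathcal R_{k-1}$ is the root mean square of the residuals in the previous batch.

The *per-sample gate* replaces $\alpha_k$ in the $i$th term of (1) by $\alpha_{k,i}=\eta_k\psi(r_{k,i})$.

OP and SR are the shared rules $\alpha_k\equiv0$ and $\alpha_k\equiv1$. The per-sample gate uses residuals that OA training already computes. It needs no lag, because these residuals depend only on the orthogonal projection.

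### 3.3 Margin Dynamics

Set
$$x_i=s_i\tilde h_i/\sqrt m,\qquad K_{ij}=\langle x_i,x_j\rangle,\qquad \vartheta_k=\sqrt m\,\theta_k,\qquad \tau_k=\gamma_km/N.$$
With $\lambda_0=0$, update (1) becomes
$$\vartheta_k=\vartheta_0+\sum_i\lambda_{k,i}x_i,\qquad v_k=v_0+K\lambda_k,\qquad \lambda_{k+1,i}=\lambda_{k,i}+\tau_k\tfrac Nb\mathbf 1\{i\in\mathcal B_k\}J_{\alpha_k}(v_{k,i}). \tag{2}$$
Thus $\tau_k$ is the step size measured in margins. We write $\sigma^2=(N/b)\sum_k\tau_k^2$.

We compare the margins with those of an isolated sample, given by the *clock*
$$M_{k+1}=M_k+\mu_k,\qquad \mu_k=\tau_kJ_{\alpha_k}(M_k). \tag{3}$$

The intuition is as follows. If most $\lambda_{k,j}$ follow the clock, then $v_{k,1}\approx\lambda_{k,1}-\xi_1M_k$, where $\xi_1=-\sum_{j\ne1}K_{1j}$. At $v_{k,1}=-M_k$, sample 1 receives the same gradient weight as the others, because $J_\alpha$ is even. Its margin then moves by $(1-\xi_1)\mu_k$, so it stays below $-M_k$ when $\xi_1>2$. This critical value involves neither the profile nor the gate.

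## 4 THEORETICAL ANALYSIS

Throughout, the $h_i$ are independent $\mathcal N(0,I_m)$ vectors. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, along any sequence $m=m(N)$ in the stated range.

### 4.1 A Quadratic Lower Bound from the Zero Head

**Assumption 1 (Step sizes).** $\gamma_k>0$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.

**Assumption 2 (Profile).** $\rho:[0,\infty)\to(0,1)$ is $C^2$, with $\rho'>0$ and $\rho(t)\to1$. The function $w$ is eventually nonincreasing.

The rational, exponential and tanh profiles of Anonymous (2027) all satisfy Assumption 2.

**Theorem 2 (No shared rule improves on OP).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There are $\delta,A_0>0$, depending only on $\rho$ and $\varepsilon$, with the following properties.*

*(i) If $A_0N\le m\le(1-\varepsilon)N^2/(2\pi)$, then w.h.p. there is a sign vector for which the following holds. Take any shared rule, any batch size and steps with $\sigma\le\delta$, and any initial head with $\|v_0\|_\infty\le\delta$. With probability at least $1-\varepsilon$ over the batches,*
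$$v_{k,1}\le-1\quad\text{for every }k\text{ with }\textstyle\sum_{j<k}\tau_j\ge1/\rho(0).$$

*(ii) If $m\ge(1+\varepsilon)N^2/(2\pi)$, then w.h.p., for every sign vector, full-batch OP from $\theta_0=0$ with $\sigma\le\delta$ converges to a KKT head.*

In part (i) the Gram matrix is positive definite, and its condition number tends to one when $m/N\to\infty$. The obstruction is also not special to the interval.

**Corollary 3 (Every polytope).** *Let $\mathcal C\subset\mathbb R^d$ be a polytope with the anchor $0$ in its interior, and use an affine head with $d$ outputs. Suppose Assumptions 1 and 2 hold and $N-1\le m\le N^2/36$. There is $\delta=\delta(\rho,\mathcal C)>0$ such that w.h.p. there are linear costs, some of them zero, with the following property. Under every shared rule, full-batch training from the zero head with $\sigma\le\delta$ eventually keeps the projected decision of sample 1 at a maximizer of its nonconstant cost.*

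Both results are proved in Appendix B.

### 4.2 Convergence to KKT Points from Every Head

We now allow arbitrary initial heads and drop the bound on $\sigma$.

**Assumption 3 (Gate).** $\psi:[0,\infty)\to[0,1]$ is continuous, nondecreasing, and vanishes exactly at $0$. Also $\eta_k\in[0,1]$, $\eta_k\to0$, and $\sum_k\gamma_k\eta_k=\infty$.

**Assumption 4 (Tail index).** For some $q\in[1,\infty]$ and all $x>0$, $w(tx)/w(t)\to x^{-q}$ as $t\to\infty$. Here $x^{-\infty}$ equals $\infty$, $1$, or $0$ according as $x<1$, $x=1$, or $x>1$.

Define
$$c_q=\inf_{D>0}\,(D+D^{-q})\in[1,2].$$
The exponential and tanh profiles have $q=\infty$ and $c_\infty=1$. The rational profile has $q=3$ and $c_3=4\cdot3^{-3/4}$. The largest value is $c_1=2$.

Call training *globally consistent* if, from every initial head, it converges almost surely to a KKT head. Call it *trapped* if there are a sample $i$ and a nonempty open cone of heads such that
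$$\mathbb P(v_{k,i}\le-1\text{ for all }k)\to1\quad\text{as }\|\theta_0\|\to\infty\text{ within the cone.}$$

**Theorem 4 (Sharp thresholds).** *Suppose Assumptions 1–4 hold, $m\ge N-1$, and $\varepsilon\in(0,1)$. The following statements about OA training hold w.h.p., simultaneously for all batch sizes, schedules and gates satisfying the assumptions.*

*(i) Let the signs be uniform, independent of each other and of the features. Training is trapped if $m\le(1-\varepsilon)\,2N\ln N/c_q^2$. It is globally consistent if $m\ge(1+\varepsilon)\,2N\ln N/c_q^2$.*

*(ii) Training is trapped for some sign vector if $m\le(1-\varepsilon)\,2N^2/(\pi c_q^2)$. It is globally consistent for every sign vector if $m\ge(1+\varepsilon)\,2N^2/(\pi c_q^2)$.*

The proof is in Appendix C. These failures do not contradict Theorem 7 of Anonymous (2027). The wrong sample keeps the gate open, so the clock and the parameters diverge. They show where that theorem's convergence hypothesis can and cannot be removed.

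### 4.3 Optimality of the Per-Sample Gate

**Theorem 5.** *Suppose Assumptions 1–3 hold. For any features and signs that admit a KKT head, the per-sample gate is globally consistent.*

The proof, in Appendix C.4, is a perceptron argument (Novikoff, 1962). By Cover (1965), for $N$ vectors in general position in $\mathbb R^{m+1}$, the fraction of sign vectors admitting a KKT head is
$$2^{1-N}\sum_{j=0}^m\binom{N-1}{j}.$$
This fraction has a sharp threshold at $m=N/2$, and equals one exactly when $m\ge N-1$. This gives the last row of Table 1, which no training method can improve.

## 5 CONCLUSION

For Gaussian linear probing on an interval, convergence from every head with a shared gate takes a factor $\Theta(\ln N)$ more features than necessary for random signs, and $\Theta(N)$ more for worst-case signs. From the zero head with small steps, the correction does not improve even the leading constant of OP's worst-case threshold.

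Our lower bounds concern sample-wise optimality, and certify one wrong sample. Two questions remain open: the threshold for random signs from the zero head, and the number of samples that can be lost.

## A ANALYSIS OF THE TRAINING MAP

We write $J$ for $J_\alpha$ or $J_{\alpha_k}$, and apply it to vectors coordinatewise. The symbol $\mathbb E_k$ denotes expectation given the history before $\mathcal B_k$. The letter $A$ denotes a constant that depends only on $\rho$ and may change from line to line.

### A.1 Layer inequalities

**Lemma 6.** *Under Assumption 2, $tw(t)$ is bounded. There are also $L,M_*\ge2$, depending only on $\rho$, such that for all $\alpha\in[0,1]$:*

*(a) $0\le J\le L$, $J\ge\rho(0)\ge1/L$ on $(-1,1)$, and $J(t)\le LJ(s)$ for $0\le s\le t$.*

*(b) If $M\ge M_*$, then $J(v)\ge J(M)$ for $|v|\le M$, and $J(v)\le J(M)$ for $|v|\ge M$.*

*(c) $J(t)\le J(M)\big(1+L\frac{|t-M|}{1+M}\big)$ if $t\ge M\ge0$ or $0\le t\le M<1$.*

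*(d) For $v\in\mathbb R$ and $M\ge0$,*
$$(v-M)(J(v)-J(M))\le\tfrac12\Lambda(M)J(M)(v-M)^2,$$
*where $\Lambda(M)=L$ for $M<M_*$, and $\Lambda(M)=1/M$ otherwise.*

*Proof.* On $[1,\infty)$, the function $w$ is positive, continuous and integrable. It is nonincreasing beyond some $t_0\ge2$, so $tw(t)\to0$. Choose $M_*\ge t_0$ with
$$w(M_*)\le\min\{\rho(0),\ \min_{[1,t_0]}w\}.$$
This gives (b). The first two claims of (a) are immediate. The third follows by treating $s<1$, $s\in[1,M_*]$ and $s>M_*$ separately.

Suppose $M\ge M_*$. Then (c) follows from (b). The product in (d) is nonpositive unless $v<-M$, and in that case it is at most
$$(M-v)J(M)\le J(M)(v-M)^2/(2M).$$

Suppose $M<M_*$, so that $J(M)\ge\alpha w(M_*)$. On $[0,\infty)$, $J$ jumps downward at $1$ and elsewhere has derivative at most $A\alpha$. On $(-1,1)$ it is $A\alpha$-Lipschitz. For large $L$, these facts give (c). They also give (d) when $v\ge0$, and when $v<0$ with $M-v<1$. In the remaining case $M-v\ge1$, the product is at most $(M-v)J(M)\le(M-v)^2J(M)$. □

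### A.2 Two convergence lemmas

**Lemma 7 (Confinement).** *Let $Q$ be closed and convex, let $(X_k)$ be adapted with $X_0\in Q$, and let $T$ be a stopping time. Suppose that, whenever $k<T$ and $\operatorname{dist}(X_k,Q)<R$,*
$$\langle X_k-\Pi_QX_k,\ \mathbb E_k[X_{k+1}-X_k]\rangle\le0,\qquad \mathbb E_k\|X_{k+1}-X_k\|^2\le e_k,$$
*with deterministic $e_k$. Then $\operatorname{dist}(X_k,Q)\ge R$ for some $k\le T$ with probability at most $R^{-2}\sum_ke_k$.*

*Proof.* Put $U_k=\operatorname{dist}(X_k,Q)^2$. Comparing $X_{k+1}$ with $\Pi_QX_k$ gives
$$U_{k+1}\le U_k+2\langle X_k-\Pi_QX_k,X_{k+1}-X_k\rangle+\|X_{k+1}-X_k\|^2. \tag{4}$$
Stop at $T$ or when $U_k\ge R^2$, whichever comes first. The stopped process has expectation at most $\sum_ke_k$ at every time. Markov's inequality finishes the proof. □

**Lemma 8 (Finite total update).** *Suppose Assumptions 1 and 2 hold and a KKT head exists. Let $\bar\alpha_k$ be the largest mixing weight used at step $k$ by a sample with $v_{k,i}\ge1$, or zero if there is none. On every run with $\sum_k\tau_k\bar\alpha_k<\infty$, both $\lambda_k$ and $\theta_k$ converge.*

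*Proof.* By (2) and the boundedness of $J$ and $tw(t)$,
$$\|\vartheta_{k+1}\|^2-\|\vartheta_k\|^2=2\langle v_k,\lambda_{k+1}-\lambda_k\rangle+O(\tau_k^2)\le2\|\lambda_{k+1}-\lambda_k\|_1+O(\tau_k\bar\alpha_k+\tau_k^2).$$
Each coordinate of $\lambda_k$ is nondecreasing, so $\|\vartheta_k\|^2\le2\|\lambda_k\|_1+O(1)$. A KKT head $\vartheta^*$ gives $\langle\vartheta^*,\vartheta_k-\vartheta_0\rangle\ge\|\lambda_k\|_1$. The two inequalities bound $\|\lambda_k\|_1$, and monotonicity gives convergence. □

Under Assumptions 1 and 3, we also have, almost surely for every $i$,
$$\sum_k\tau_k\eta_k\mathbf 1\{i\in\mathcal B_k\}=\infty,\qquad\sum_k\tau_k\eta_k\mathbf 1\{i\in\mathcal B_{k-1}\}=\infty. \tag{5}$$
Indeed, each series has independent, bounded, nonnegative terms whose means have a divergent sum.

### A.3 The Gaussian Gram matrix

Define $\xi_i=-\sum_{j\ne i}K_{ij}$ and $\nu_i=(\sum_{j\ne i}K_{ij}^2)^{1/2}$.

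**Lemma 9.** *If $m\ge N-1$, then w.h.p., uniformly over $i$ and all sign vectors,*
$$\|K-I\|\le10\sqrt{N/m},\qquad K_{ii}=1+o(1),$$
$$\sum_{j\ne i}|K_{ij}|=(1+o(1))N\sqrt{\tfrac2{\pi m}},\qquad\nu_i^2=(1+o(1))\tfrac Nm.$$

*Proof.* None of these quantities depends on the signs. With probability at least $1-2e^{-N/2}$, the singular values of the Gaussian feature matrix lie within $2\sqrt N$ of $\sqrt m$ (Vershynin, 2012, Corollary 5.35). The bias coordinate adds a matrix of norm $N/m$ to $K$. This gives the first bound.

Given $h_i$, the numbers $\langle\tilde h_i,\tilde h_j\rangle$ with $j\ne i$ are independent $\mathcal N(1,\|h_i\|^2)$ variables. Gaussian and chi-square concentration, with a union bound over $i$, give the other estimates. □

## B PROOFS OF THE ZERO-HEAD RESULTS

In this appendix the clock starts at $M_0=0$, the shared rule is arbitrary, and we assume
$$\|K-I\|\le\delta,\qquad\|v_0\|_\infty\le\delta,\qquad\sigma\le\delta. \tag{6}$$
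We take $\delta\le1/3$ small in terms of $\rho$. In particular, $\mu_k\le L\delta\le1$.

### B.1 Synchronization for all time

**Lemma 10.** *With probability at least $1-A\delta$,*
$$\|\lambda_k-M_k\mathbf 1\|\le A\sqrt{\delta N}\,(1+M_k)\quad\text{for all }k. \tag{7}$$

*Proof.* Write $\Lambda_k=\Lambda(M_k)$. Set $\omega_0=1$ and $\omega_{k+1}=\omega_k(1+\mu_k\Lambda_k)$. Up to and including the first index with $M_k\ge M_*$, we have $1\le\omega_k\le e^{L(M_*+1)}$. From that index on, $\omega_k/M_k$ is constant. Therefore
$$\omega_k\le A(1+M_k),\qquad\Lambda_k\omega_k\ge1/(M_*+1).$$

Put $D_k=v_k-M_k\mathbf 1$ and $X_k=K^{-1/2}D_k/(\sqrt N\omega_k)$. Then
$$X_{k+1}-X_k=\frac{K^{-1/2}(D_{k+1}-D_k-\mu_k\Lambda_kD_k)}{\sqrt N\omega_{k+1}},\qquad\mathbb E_k[D_{k+1}-D_k]=\tau_kKJ(v_k)-\mu_k\mathbf 1.$$
Using Lemma 6(d), $\|I-K^{-1}\|\le2\delta$, and $K^{-1}\succeq\frac34I$, we obtain
$$\begin{aligned}
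N\omega_k\omega_{k+1}\langle X_k,\mathbb E_k[X_{k+1}-X_k]\rangle
&=\tau_k\langle D_k,J(v_k)-J(M_k)\mathbf 1\rangle+\mu_k\langle D_k,(I-K^{-1})\mathbf 1\rangle-\mu_k\Lambda_k\langle D_k,K^{-1}D_k\rangle\\
&\le\mu_k\|D_k\|\Big(2\delta\sqrt N-\tfrac14\Lambda_k\|D_k\|\Big).
\end{aligned}$$
The right side is nonpositive when $\|X_k\|\ge r:=16(M_*+1)\delta$.

We have $\|X_0\|\le r$. When $\|X_k\|\le1$, we also have $\|X_{k+1}-X_k\|^2\le A\tau_k^2N/b$. Apply Lemma 7 to the ball of radius $r$, with $R=\sqrt\delta$. Except with probability $A\sigma^2/\delta\le A\delta$, it gives $\|D_k\|\le A\sqrt{\delta N}(1+M_k)$ for all $k$. The claim follows from
$$\lambda_k-M_k\mathbf 1=K^{-1}(D_k-v_0)+M_k(K^{-1}-I)\mathbf 1.\qquad□$$

With full batches the run is deterministic, so (7) holds surely. At any index where the bound in (7) holds, Cauchy–Schwarz gives
$$v_{k,i}=v_{0,i}+K_{ii}\lambda_{k,i}-\xi_iM_k+f_{k,i},\qquad|f_{k,i}|\le A\sqrt{\delta N}\,\nu_i(1+M_k). \tag{8}$$

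### B.2 A sample that is never recovered

**Proposition 11.** *Let $\varepsilon\in(0,1)$ and $\kappa=\varepsilon/(30L)$. Suppose $\xi:=\xi_1\ge2+\varepsilon$ and $\nu_1\le2\xi/\sqrt N$. If (6) holds with $\delta$ small in terms of $\rho$ and $\varepsilon$, then with probability at least $1-\varepsilon$,*
$$v_{k,1}\le-M_k-\tfrac13\kappa\xi(2M_k-1)\quad\text{for all }k. \tag{9}$$

*Proof.* Let $T$ be the first index at which the bound in (7) fails. Define
$$Y_k=K_{11}\lambda_{k,1}-\big((1-\kappa)\xi-1\big)M_k,\qquad R=\kappa\xi/6.$$
For small $\delta$ and $k<T$, (8) gives
$$|v_{k,1}+M_k+\kappa\xi M_k-Y_k|\le R(1+M_k). \tag{10}$$
Hence the inequality in (9) holds whenever $k<T$ and $Y_k<R$.

Suppose $k<T$ and $0<Y_k<R$. Then (10) gives
$$\big||v_{k,1}|-M_k\big|\le2\kappa\xi(1+M_k).$$
If $M_k\ge1/2$, then (9) also gives $|v_{k,1}|\ge M_k$. So Lemma 6(c) applies in every case, and
$$J(v_{k,1})\le(1+2L\kappa\xi)J(M_k).$$
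For $\delta\le\varepsilon/2$, it follows that
$$\mathbb E_k[Y_{k+1}-Y_k]\le\mu_k\big[(1+\delta)(1+2L\kappa\xi)+1-(1-\kappa)\xi\big]\le\mu_k\big[2+\delta-(1-\varepsilon/6)\xi\big]\le0.$$

At all times, $\mathbb E_k(Y_{k+1}-Y_k)^2\le A\xi^2\tau_k^2N/b$. Apply Lemma 7 with $Q=(-\infty,0]$, together with Lemma 10. Except with probability $A\delta+A\delta^2/\kappa^2$, we have $T=\infty$ and $Y_k<R$ for all $k$. □

### B.3 Proof of Theorem 2

Choose $A_0=100/\delta^2$. By Lemma 9, (6) holds w.h.p. in both parts.

*Part (i).* Take $s_1=-1$, and $s_j=\operatorname{sign}\langle\tilde h_j,\tilde h_1\rangle$ for $j\ne1$. Then $\xi_1=\sum_{j\ne1}|K_{1j}|$. By Lemma 9, w.h.p.
$$\xi_1\ge\frac{2-o(1)}{\sqrt{1-\varepsilon}}\ge2+\varepsilon,\qquad\frac{\sqrt N\nu_1}{\xi_1}=\sqrt{\pi/2}+o(1)<2.$$
So Proposition 11 applies. Since $J\ge\rho(0)$ on $[0,1)$, we have $M_k\ge1$ once $\sum_{j<k}\tau_j\ge1/\rho(0)$. Then (9) gives $v_{k,1}\le-1$.

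*Part (ii).* By Lemma 9, w.h.p. $|\xi_i|\le2-\varepsilon/2$ and $\nu_i\le3/\sqrt N$ for all $i$ and all signs. For OP,
$$M_k\le\min\Big\{1+\delta,\ \sum_{j<k}\tau_j\Big\},$$
so $|f_{k,i}|\le A\sqrt\delta$ in (8).

Suppose $k$ is the first index with $v_{k,i}\le-1$. Then $\xi_i>0$ by (8). There are two cases.

- Sample $i$ stayed in $(-1,1)$ before step $k$. Then $\lambda_{k,i}=\sum_{j<k}\tau_j\ge M_k$.
- Its margin was at least $1$ at an earlier step. Then (8) at that step gives $K_{ii}\lambda_{k,i}\ge1-A\sqrt\delta$.

In both cases $K_{ii}\lambda_{k,i}\ge M_k-A\sqrt\delta$. For small $\delta$, this gives the contradiction
$$v_{k,i}\ge-(1-\varepsilon/2)(1+\delta)-A\sqrt\delta>-1.$$

Thus all margins always exceed $-1$. By Lemma 8, $\lambda_k$ converges. A limiting margin below $1$ would keep its sample in $(-1,1)$ for all large $k$, and that coordinate of $\lambda_k$ would diverge. Hence the limit is a KKT head. □

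### B.4 Proof of Corollary 3

*Reduction to a line.* Take a facet whose hyperplane is nearest to the anchor, at distance $d_0$ and with outward unit normal $\mathbf n$. The ball of radius $d_0$ lies in $\mathcal C$, and $d_0\mathbf n$ lies on no other facet. Therefore, at $u=d_0t\,\mathbf n$ with $t>-1$, the backpropagated gradient of $\langle\mathbf n,p_\alpha(u)\rangle$ is $J_\alpha(t)\mathbf n$. Here $J_\alpha$ is formed with the profile $\rho(d_0^2\,\cdot)$, which also satisfies Assumption 2.

Let $n_0=\lceil6\sqrt m\rceil\le N$, and put
$$\mathcal I=\{1\}\cup\{2\le j\le n_0:\langle h_j,h_1\rangle>0\}.$$
Set $s_1=-1$, and $s_j=1$ for the other $j\in\mathcal I$. Give sample $j\in\mathcal I$ the cost $-s_jd_0\langle\mathbf n,y\rangle$, and give the remaining samples zero cost.

Run the full-batch scalar recursion (2) on $\mathcal I$, with the same $\tau_k$ and $\alpha_k$. If $s_jv_{k,j}>-1$ for all $k$ and all $j\in\mathcal I$, then by induction the actual raw outputs are $d_0s_jv_{k,j}\mathbf n$. It remains to analyze this recursion and verify that condition.

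*The Gram matrix on $\mathcal I$.* Apply Lemma 9 to the first $n_0$ samples, and use the law of large numbers. W.h.p., $n:=|\mathcal I|=(3+o(1))\sqrt m$ and
$$\|K-I\|=o(1),\qquad\xi_1=\frac6{\sqrt{2\pi}}+o(1)>2.3,\qquad\sqrt n\,\nu_1=3+o(1),\qquad\max_j\sqrt n\,\nu_j\le5.$$

We also have $\max_{j\ne1}|\xi_j|=o(1)$ w.h.p. To see this, condition on $h_1$ and $h_j$. Apart from the term $K_{j1}=o(1)$, the variable $\xi_j$ is a sum of $n_0-2$ independent terms. W.h.p., uniformly in $j$, each term has mean $O(\sqrt{\ln m}/m)$ and subgaussian norm $O(m^{-1/2})$. A union bound gives the claim.

*Sample 1.* Proposition 11 with $\varepsilon=0.3$ gives $v_{k,1}<1$ always, and $v_{k,1}\le-1$ eventually.

*The other samples.* Let $e=1/(2L^2)$. For small $\delta$, (8) gives
$$|v_{k,j}-K_{jj}\lambda_{k,j}|\le e(1+M_k).$$
We show by induction that $K_{jj}\lambda_{k,j}\ge e(M_k-1)$. If $K_{jj}\lambda_{k,j}\ge eM_k$, the inductive step follows from $\mu_k\le1$. Otherwise $|v_{k,j}|\le e(1+2M_k)$, which is less than $\max\{1,M_k\}$. Lemma 6(a) then gives $J(v_{k,j})\ge J(M_k)/L^2$, so $K_{jj}\lambda_{k,j}$ increases by at least $e\mu_k$.

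It follows that $v_{k,j}\ge-2e>-1$ always, so the reduction is valid. Sample 1 is eventually projected to $d_0\mathbf n$, which maximizes its cost. □

## C PROOFS OF THE GLOBAL THRESHOLDS

### C.1 Equilibria at infinity

Assume $K\succ0$. For $q<\infty$, let $\phi$ be a convex function with $\phi'(a)=-a^{-q}$ on $(0,\infty)$, equal to $+\infty$ elsewhere. For $q=\infty$, let $\phi$ be the convex indicator of $[1,\infty)$. The graph of $-\partial\phi$ is
$$\Gamma=\{(a,a^{-q}):a>0\}\quad\text{or}\quad\Gamma=\{(a,l):a\ge1,\ l\ge0,\ (a-1)l=0\},$$
respectively. It contains $(1,1)$, and any two of its points satisfy $(a-a')(l-l')\le0$.

Define the following minimizers of strongly convex functions:
$$\zeta^*=\arg\min_\zeta\ \tfrac12\|\zeta\|^2+\sum_j\phi(\langle x_j,\zeta\rangle),\qquad\zeta^i(t)=\arg\min_\zeta\ \tfrac12\|\zeta-tx_i\|^2+\sum_{j\ne i}\phi(\langle x_j,\zeta\rangle).$$
Each has the form $\zeta=\sum_jl_jx_j$. Writing $a_j=\langle x_j,\zeta\rangle$, we have $(a_j,l_j)\in\Gamma$ for every $j$ in the sum of $\phi$-terms. For $\zeta^i(t)$, the remaining coefficient is $l_i=t$. Proximal maps are nonexpansive, so $\zeta^i(\cdot)$ is $\|x_i\|$-Lipschitz.

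The *leave-one-out drag* on sample $i$ is
$$\chi_i=-\langle x_i,\zeta^i(0)\rangle.$$

**Lemma 12.** *Fix $(a,l)\in\Gamma$ and $e>0$, and put $G(y)=(y-a)(J(My)-lJ(M))$. For all sufficiently large $M$, uniformly in $\alpha$:*

*(a) $G(y)\le eJ(M)\big(1+(y-a)^2\big)$ for all $y\ge0$.*

*(b) If $l<\kappa(a+c_q)$ for a fixed $\kappa\in(0,1]$, then $G(y)\le\kappa J(M)(y-a)^2$ for all $y<0$.*

*Proof.* For fixed $x>0$ and large $M$, we have $J(Mx)=J(M)w(Mx)/w(M)$, and Lemma 6(b) applies at $Mx$.

(a) Fix $t\in(0,a)$ with $t(l+a^{-q}+1)\le e$. There are three ranges.

- If $0\le y\le a-t$, then $J(My)\ge J(M(a-t))\ge lJ(M)$, because $l=0$ or $(a-t)^{-q}>l$. So $G(y)\le0$.
- If $|y-a|\le t$, then $G(y)\le t\max\{lJ(M),J(Ma)\}\le eJ(M)$.
- If $y\ge a+t$, then $J(My)\le J(M(a+t))\le(l+et)J(M)$. So $G(y)\le eJ(M)(y-a)^2$.

(b) Choose $t>0$ with $l\le\kappa(a+c_q-2t)$, and put $D=-y$. We claim that
$$J(MD)\ge(c_q-2t-D)J(M).$$
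This is trivial for $D\ge2$. For $D<2$, round $D$ up to a multiple $D'$ of $t$. Only finitely many $D'$ occur, and each satisfies $(D')^{-q}\ge c_q-D'$. Hence, for large $M$,
$$J(MD)\ge J(MD')\ge(c_q-D'-t)J(M),$$
which proves the claim. It follows that
$$lJ(M)-J(MD)\le lJ(M)-\kappa J(MD)\le\kappa(a+D)J(M).$$
Multiplying by $a+D$ gives (b). □

### C.2 A deterministic criterion

**Proposition 13.** *Suppose Assumptions 1–4 hold and $K\succ0$.*

*(i) If $\chi_i>c_q\max\{1,K_{ii}\}$ for some $i$, then OA training is trapped.*

*(ii) If $\|K-I\|\le\delta$ and $\max_i\chi_i\le c_q-10\delta$ for some $\delta\in(0,1/10]$, then OA training is globally consistent.*

*Proof.* The clock (3) is only a device of the analysis, so we may start it at any large $M_0$. For a fixed $\zeta=\sum_jl_jx_j$, put
$$X_k=\vartheta_k/M_k-\zeta,\qquad y_j=v_{k,j}/M_k=a_j+\langle x_j,X_k\rangle.$$
Then
$$X_{k+1}-X_k=\frac{\vartheta_{k+1}-\vartheta_k-\mu_k(X_k+\zeta)}{M_{k+1}}.$$
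Let $G_j$ be the function of Lemma 12 formed with $(a_j,l_j)$ and $M=M_k$. We obtain
$$\langle X_k,\mathbb E_k[X_{k+1}-X_k]\rangle=\frac{\tau_k}{M_{k+1}}\Big[\sum_jG_j(y_j)-J(M_k)\|X_k\|^2\Big], \tag{11}$$
$$\|X_{k+1}-X_k\|^2\le B\tau_k^2(1+\|X_k\|^2)/M_0^2. \tag{12}$$
Here $B$ may depend on the data, but not on $k$ or $M_0$.

*Part (i).* We first construct a stable equilibrium at which sample $i$ is wrong. If $q=\infty$, take $\zeta=\zeta^i(0)$. Then $l_i=0$ and $a_i<-1$.

If $q<\infty$, the strictly convex function $D\mapsto D+K_{ii}D^{-q}$ has minimum below $\chi_i$. Let $D$ be the larger point at which it equals $\chi_i$. Its slope there is positive, so $qK_{ii}D^{-q-1}<1$. For $t\in[0,D^{-q}]$,
$$\langle x_i,\zeta^i(t)\rangle\le-\chi_i+K_{ii}t\le-D.$$
Thus the continuous map $t\mapsto|\langle x_i,\zeta^i(t)\rangle|^{-q}$ sends $[0,D^{-q}]$ into itself. Take a fixed point $l_i$, and set $\zeta=\zeta^i(l_i)$.

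In both cases, $a_i<0$ and $l_i=|a_i|^{-q}$. On a small closed interval around $a_i$, the function $|y|^{-q}$ is $(\kappa/K_{ii})$-Lipschitz for some $\kappa<1$. On that interval, $w(M|y|)/w(M)\to|y|^{-q}$ uniformly, since the functions are eventually monotone and the limit is continuous.

Choose $r>0$ so that $\|X_k\|\le2r$ places $y_i$ in this interval, and forces $y_i\le a_i/2$ and $y_j>0$ for $j\ne i$. For such $X_k$, uniformly as $M_0\to\infty$,
$$G_i(y_i)\le J(M_k)\big(\kappa\|X_k\|^2+o(1)\big),\qquad G_j(y_j)\le o(1)J(M_k)\quad(j\ne i).$$
The second bound is Lemma 12(a). For large $M_0$, (11) is therefore nonpositive on $r\le\|X_k\|\le2r$.

By Lemma 7 and (12), a run with $\|X_0\|<r$ keeps $\|X_k\|<2r$ forever with probability $1-O(M_0^{-2})$. On that event, $v_{k,i}\le M_0a_i/2\le-1$ for all $k$. The open cone generated by the ball of radius $r$ about $\zeta$ has the required property.

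*Part (ii).* Take $\zeta=\zeta^*$ and $\kappa=1-2\delta$. We first show that
$$l_i<\kappa(a_i+c_q)\quad\text{for every }i. \tag{13}$$
If $l_i\le1$, then $a_i\ge1$ and (13) is immediate.

Suppose $l_i>1$, so that $a_i\le1$. Let $(a_j',l_j')$ be the margins and coefficients of $\zeta^i(0)$. In particular, $l_i'=0$ and $a_i'=-\chi_i$. Monotonicity of $\Gamma$ gives
$$(1-\delta)l_i^2\le\|\zeta^*-\zeta^i(0)\|^2=\sum_j(l_j-l_j')(a_j-a_j')\le l_i(a_i+\chi_i).$$
Since $a_i+c_q\le3$, it follows that
$$(1-\delta)l_i\le a_i+c_q-10\delta<(1-3\delta)(a_i+c_q).$$
This implies (13).

Choose $r>0$ so that $\|X_k\|\le2r$ forces $y_j\ge a_j/2>0$ for all $j$. Apply both parts of Lemma 12 with $e=\min\{\kappa,\delta r^2/(2N)\}$. For large $M_0$ and $\|X_k\|\ge r$, the bracket in (11) is at most
$$J(M_k)\big(Ne+(\kappa\|K\|-1)\|X_k\|^2\big)\le-\tfrac\delta2J(M_k)\|X_k\|^2.$$

Now fix any initial head. Let $U_k$ be the squared distance from $X_k$ to the ball of radius $r$ about $0$. By (4) and (12), for some constant $B'$,
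$$\mathbb E_kU_{k+1}\le(1+B'\tau_k^2)U_k+B'\tau_k^2-\delta\frac{\mu_k}{M_{k+1}}U_k.$$
Since $\sum_k\tau_k^2<\infty$, the almost-supermartingale theorem of Robbins & Siegmund (1971) applies. Almost surely, $U_k$ converges and $\sum_k(\mu_k/M_{k+1})U_k<\infty$.

Suppose that on such a run $\sum_k\tau_k\alpha_k=\infty$. Then $M_k\to\infty$, because $w$ is positive and continuous. Hence $\prod_k(1-\mu_k/M_{k+1})=0$, and $\sum_k\mu_k/M_{k+1}=\infty$. Thus $U_k\to0$, and all margins tend to $+\infty$. All residuals then vanish, so $\alpha_k=0$ eventually. This is a contradiction.

Therefore $\sum_k\tau_k\alpha_k<\infty$ almost surely, and $\theta_k$ converges by Lemma 8. If the limiting margin of some sample $i$ were below $1$, then eventually
$$\alpha_k\ge\eta_k\psi(b^{-1/2})\mathbf 1\{i\in\mathcal B_{k-1}\}.$$
This contradicts (5), so the limit is a KKT head. □

### C.3 Gaussian drags and the proof of Theorem 4

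**Lemma 14.** *Let $m\ge N-1$.*

*(a) If $m/N\to\infty$, then w.h.p. $\max_s\max_i\chi_i=(1+o(1))N\sqrt{2/(\pi m)}$.*

*(b) If $m/N\to\infty$ and the signs are random, then w.h.p. $\max_i\chi_i=(1+o(1))\sqrt{2N\ln N/m}$.*

*(c) If $m/N$ is bounded and the signs are random, then $\max_i\chi_i\to\infty$ in probability.*

*Proof.* For $\zeta=\zeta^i(0)$, let $a,l\in\mathbb R^{N-1}$ collect the margins and coefficients with $j\ne i$. Then $a=K'l$, where $K'$ is a principal submatrix of $K$.

*Step 1: estimates when $m/N\to\infty$.* Here $\delta:=\|K-I\|=o(1)$ w.h.p. Since $(1,1)\in\Gamma$, monotonicity gives $\langle K'l-\mathbf 1,l-\mathbf 1\rangle\le0$. Hence $\|l-\mathbf 1\|\le\delta\|l\|$. Uniformly in $i$ and the signs,
$$\|l-\mathbf 1\|\le2\delta\sqrt N,\qquad\|a-\mathbf 1\|=o(\sqrt N),\qquad\|\zeta\|^2=\langle l,a\rangle=(1+o(1))N. \tag{14}$$
Consequently,
$$|\chi_i-\xi_i|\le2\delta\sqrt N\nu_i=o(N/\sqrt m).$$
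Also $\max_s\xi_i=\sum_{j\ne i}|K_{ij}|$. Lemma 9 now gives (a).

*Step 2: the upper bound in (b).* For random signs, $x_j=(g_j,s_j)/\sqrt m$, where the $g_j=s_jh_j$ are independent standard Gaussian vectors, independent of the signs. The vector $\zeta^i(0)$ is independent of $x_i$. The Gaussian tail bound gives
$$\mathbb P\Big(\sqrt m\,\chi_i>(\sqrt{2\ln N}+1)\|\zeta^i(0)\|\Big)=o(1/N).$$
A union bound and (14) give the upper bound.

*Step 3: estimates for every $m\ge N-1$.* We use Gordon's (1988) inequality, combined with Gaussian concentration. Let $S$ be a closed set of unit vectors in $\mathbb R^N$, and let $g\sim\mathcal N(0,I_N)$. With probability at least $1-e^{-t^2/2}$,
$$\min_{u\in S}\Big\|\sum_ju_jg_j\Big\|\ge\sqrt{m-1}-\mathbb E\max_{u\in S}\langle g,u\rangle-t.$$
For the nonnegative unit vectors, the expectation is at most $\sqrt{N/2}$. Thus w.h.p. $\|\sum_ju_jx_j\|\ge\|u\|/4$ for all $u\ge0$.

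On $\Gamma$ we have $l_ja_j\le1+l_j$. Therefore
$$\|\zeta\|^2\le N+\sqrt N\|l\|\le N+4\sqrt N\|\zeta\|.$$
This gives $\|\zeta\|\le5\sqrt N$ and $\|l\|\le20\sqrt N$. At most $N/4$ indices have $l_j>40$, and all other indices have $a_j\ge1/40$.

*Step 4: the lower bounds.* Let $\mathcal I_0$ consist of the first $N-\lceil N/\ln N\rceil$ indices. Put $Z=\sum_{j\in\mathcal I_0}g_j$ and $\hat Z=Z/\|Z\|$. Choose $i\notin\mathcal I_0$ to minimize $\langle g_i,\hat Z\rangle$. W.h.p.,
$$\|Z\|=(1+o(1))\sqrt{Nm},\qquad\langle g_i,\hat Z\rangle=-(1+o(1))\sqrt{2\ln N}.$$

Write $\zeta^i(0)=(\zeta',\zeta'')\in\mathbb R^m\times\mathbb R$, and let $\bar a=N^{-1}\sum_{j\in\mathcal I_0}a_j$. By Step 3, $\bar a\ge1/80$ w.h.p. By (14), $\bar a=1+o(1)$ when $m/N\to\infty$. We have
$$\sqrt m\,N\bar a=\langle Z,\zeta'\rangle+\zeta''\sum_{j\in\mathcal I_0}s_j.$$
The last term is $O_{\mathbb P}(N)$, so $\langle\hat Z,\zeta'\rangle=(1+o(1))\sqrt N\,\bar a$ w.h.p.

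The component $g_i^\perp$ of $g_i$ orthogonal to $\hat Z$ enters neither the choice of $i$ nor $\zeta^i(0)$. Given all other variables, it is standard Gaussian on $\hat Z^\perp$. Hence
$$\sqrt m\,\chi_i=-\langle g_i,\hat Z\rangle\langle\hat Z,\zeta'\rangle-\langle g_i^\perp,\zeta'\rangle-s_i\zeta''=(1+o(1))\,\bar a\sqrt{2N\ln N}+O_{\mathbb P}(\sqrt N).$$
This proves (c) and the lower bound in (b). □

*Proof of Theorem 4.* Since $m\ge N-1$, we have $K\succ0$ almost surely. By passing to subsequences, we may assume that $m/N$ is bounded or tends to infinity.

Below either threshold, Lemma 14 gives w.h.p. a drag of at least $c_q/\sqrt{1-\varepsilon}-o(1)$. When $m/N$ is bounded, part (c) also supplies the sign vector needed in Theorem 4(ii). Since $K_{ii}=1+o(1)$ uniformly, Proposition 13(i) applies.

Above either threshold, $m/N\to\infty$, and w.h.p. all the relevant drags are at most $c_q/\sqrt{1+\varepsilon}+o(1)$. Proposition 13(ii) applies with $\delta=10\sqrt{N/m}$.

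These events depend only on the data and on $q$. They therefore serve for all schedules, gates and batch sizes at once. □

### C.4 Proof of Theorem 5

The per-sample gate has $\bar\alpha_k=0$, so $\lambda_k$ and $\theta_k$ converge by Lemma 8. Suppose the limiting margin of sample $i$ is below $1$. Then $\alpha_{k,i}=\eta_k\psi(1)$ for all large $k$. The margins are bounded, so $J_{\alpha_{k,i}}(v_{k,i})\ge c\,\eta_k$ for some $c>0$ and all large $k$. By (2) and (5), $\lambda_{k,i}\to\infty$ outside a null event, a contradiction. □
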